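# Cutoffs for the Synthesis of Nonblocking Supervisors Robust Against Bursts of Sensor Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supervision of a finite, partially observed plant whose sensor readings are edited by an attacker. Meira-Góes, Lafortune and Marchand proved that the supervisors that are safe against one given finite-state attacker are exactly those embedded in an arena computable in doubly exponential time. We extend their theorem to an infinite family of attackers: a finite-state attacker may make $k$ paid edits in a burst, and regains this budget after $T$ quiet steps. Supervisors must be safe and must keep a marked state reachable without further paid edits. For each $(k,T)$ we construct an arena that embeds exactly these supervisors. Its size is singly exponential in the models and, for fixed models, polynomial in $k$ and $T$. We then prove a cutoff theorem: two such arenas decide whether every $k$ can be tolerated for some $T$, and whether one $T$ suffices for every $k$. Both questions are EXPTIME-complete. As a function of $k$, the least tolerable $T$ is eventually infinite, or bounded, or grows between two positive powers of $k$.

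---

A supervisor that relies on networked sensors must cope with readings that have been deleted or fabricated. Meira-Góes, Lafortune and Marchand [1] model the attacker by a finite automaton $A$. Their main theorem states that a supervisor keeps the plant out of its critical states if and only if it is embedded in an arena $\mathcal A^{\sup}$. The designer must therefore either commit to one attacker or assume the all-out attacker, which can edit every compromised reading and may rule out all useful control.

An intermediate assumption is that attacks come in bursts of at most $k$ edits, separated by quiet periods of length at least $T$. The values of $k$ and $T$ are seldom known, so one would like to know which values can be tolerated. Testing pairs one at a time cannot settle this without a stopping rule. This paper provides such a rule.

Synthesis against a specified attack model has been studied extensively. The reduction to partial-observation control in [2] yields robust supervisors in single exponential time and also covers actuator attacks. Finite sets of attackers, bounded alterations and transducer attacks are treated in [3], [4] and [5], respectively. Nonblocking supervisors are obtained against smart attacks in [6] and, for a prescribed language, in [7]. Structures containing all safe and nonblocking supervisors in the absence of attacks appear in [8]. In these works, any bound on the number of edits is fixed in advance. Writing $k$ and $T$ into the attacker automaton makes the complexity bounds of [1], [2] exponential in $kT$.

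Attack costs are considered for estimation and diagnosis in [9], which also finds the least cost that defeats a diagnoser. Bursts followed by recovery [11], [12] and optimal resilience [13] have been studied in games where the controller sees the disturbances. Here the supervisor sees neither the edits nor the attacker's remaining budget.

For a finite plant $G$ and a finite-state attacker with one budget, let $N=2|X_G||X_A|$. Our results are as follows.

1. **All supervisors.** An arena with at most $(2(k+1)(T+1)+1)^N$ positions embeds exactly the safe and nonblocking supervisors for $(k,T)$ (Theorem 1). The setting of [1] is a special case.
2. **All parameters.** There are numbers $K=2^{O(N\log N)}$ and $K'=K(K+1)^N$ with the following properties. Every burst size is tolerable for some recovery time if and only if $(K,K')$ is tolerable. One recovery time suffices for all burst sizes if and only if $(K',K)$ is tolerable (Theorem 2 and Corollary 2).
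3. **Growth.** Whenever some recovery time is tolerable for $k$, so is $K(k+1)^N$. A degree linear in $N$ is necessary, both for the recovery time and for the size of the supervisor (Theorem 3).

To our knowledge, the questions in item 2 have not been decided before for supervisors under sensor attacks.

Several ingredients are borrowed. Storing one least cost per state is used in [9], [10], and our treatment of nonblockingness uses the breakpoints of [18]. Replacing a bound by an infinitary condition, and recovering the bound by pumping a finite-memory strategy, is Bojańczyk's method for limitedness [14], which builds on [15]. A similar device for waiting times appears in [16], and games in which both players announce bounds are studied in [17]. Our construction assigns the two hidden resources to opposite players of one arena. This arena is exact for each $(k,T)$ and gives exponential cutoffs for both orders of quantification.

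Section I fixes notation and Section II states the problem. Section III constructs the arena and states the main theorems. Section IV extracts supervisors, Section V gives the lower-bound example, and Section VI concludes. The longer proofs are in the appendices.

## I. Preliminaries

The plant is a deterministic finite automaton $G=(X_G,\Sigma,\delta_G,x_{0,G})$ with a partial transition function, critical states $X_{crit}$ and marked states $X_m$. Its events are divided into controllable and uncontrollable ones, $\Sigma_c$ and $\Sigma_{uc}$. The set $\Sigma_o$ of observable events is nonempty.

The control decisions form the set $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. A *supervisor* is any map $S:\Sigma_o^*\to\Gamma$. It *has $r$ states* if a Moore machine with $r$ states computes it.

For each event $e$ in the compromised set $\Sigma_a\subseteq\Sigma_o$, the *edits* $e^{\rm ins}$ and $e^{\rm del}$ denote its insertion and its deletion. As in [1], an *attacker* is a deterministic finite automaton $A$, with state set $X_A$, over the observable events and the edits. It must not obstruct the plant: at each state and for each $e\in\Sigma_o$, at least one of $e$ and $e^{\rm del}$ is defined. The *all-out* attacker has one state, at which every label is defined.

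**Example 1.** A plant moves from its initial state to $L$ or to $R$ by unobservable, uncontrollable events. Uncontrollable readings $\alpha$ and $\beta$ form self-loops at $L$ and $R$, respectively, and $\Sigma_a=\{\alpha,\beta\}$. The controllable, observable event $\ell$ leads from $L$ to the only marked state and from $R$ to a critical state. The controllable, observable event $r$ does the opposite.

## II. Robust Supervisory Control against Bursts of Attacks

### A. Modeling bursts

**Definition 1.** A *metered attacker* is an attacker in which every transition is declared *paid*, a *tick*, or *neutral*. Ticks carry labels in $\Sigma_o$, and the unpaid transitions alone satisfy the non-obstruction requirement.

For $k\ge0$ and $T\ge1$, the attacker $A[k,T]$ adds to $A$ a counter $c\in\{0,\dots,k\}$ and a timer $\tau\in\{0,\dots,T\}$, both initially $0$.

- A paid transition requires $c<k$. It increments $c$ and sets $\tau$ to $0$.
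- A tick sets $\tau$ to $\min\{\tau+1,T\}$. If the new value is $T$, it sets $c$ to $0$.
- A neutral transition changes neither.

Each $A[k,T]$ is an attacker in the sense of [1]. Under the *standard metering*, all edits are paid and all other transitions are ticks. With this metering, $T=1$ bounds the number of consecutive edits. A metering without ticks bounds the total number of paid transitions. If all transitions are neutral, $A[k,T]$ behaves as $A$.

### B. Controlled system under attack

Let $Y=X_G\times X_A\times\{0,1\}$ and $N=|Y|$. We form a graph on $Y$ with three kinds of edges:

- an unobservable event moves $G$ only, and is neutral;
- a label $e\in\Sigma_o$ or $e^{\rm del}$ moves $A$, and moves $G$ by $e$;
- a label $e^{\rm ins}$ moves $A$ only.

Edges that move $A$ inherit their type from $A$. The third component $b(y)$ of a state $y$ equals $1$ exactly when the last edge was a tick. The initial state $y_{\rm in}$ has $b(y_{\rm in})=0$. A state is critical or marked if its plant component is.

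Under a decision $\gamma$, an edge is *possible* if it is an insertion or its plant event lies in $\gamma$. A possible edge *delivers* $e$ if its label is $e\in\Sigma_o$, or is $e^{\rm ins}$ with $e\in\gamma$. The other possible edges are *silent*. Thus insertions of disabled events are ignored, as in [1].

A *$\gamma$-path* is a possibly empty path of silent edges. A *$(\gamma,e)$-path* is a $\gamma$-path followed by an edge that delivers $e$. Let $m_\gamma(y,y')$ and $m_{\gamma,e}(y,y')$ be the least numbers of paid edges on such paths from $y$ to $y'$, or $\infty$ if there is no such path. Removing silent cycles shows that all finite values are at most $N$.

A *run* of $S$ with readings $e_1\cdots e_i$ is a path $\pi_1\cdots\pi_i\pi$ from $y_{\rm in}$, where $\pi_j$ is an $(S(e_1\cdots e_{j-1}),e_j)$-path and $\pi$ is an $S(e_1\cdots e_i)$-path. The run is *complete* if $\pi$ is empty. It is *admissible* if $A[k,T]$ can follow it. The admissible runs are the closed-loop executions of [1] under $A[k,T]$.

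Ticks are never silent. Hence a $\gamma$-path or $(\gamma,e)$-path with $p$ paid edges can be followed from $(c,\tau)$ if and only if $c+p\le k$. After a $(\gamma,e)$-path ending in $y'$, the new values are

$$
\tau'=\begin{cases}\min\{T,\tau+b(y')\}&\text{if }p=0,\\ b(y')&\text{if }p>0,\end{cases}
\qquad
c'=\begin{cases}0&\text{if }\tau'=T,\\ c+p&\text{otherwise.}\end{cases}
\tag{1}
$$

### C. Resilience against bursts

**Definition 2.** A supervisor is *$(k,T)$-resilient* if it is both

- *robust*: no admissible run ends in a critical state; and
- *nonblocking*: every admissible run extends, by unpaid edges only, to a run ending in a marked state.

The pair $(k,T)$ is *tolerable* if such a supervisor exists. Let $\rho(k)$ be the least $T$ for which $(k,T)$ is tolerable, with $\rho(k)=\infty$ if there is none.

When $X_m=X_G$, resilience is the robustness of [1]. In that case a robust supervisor exists exactly when disabling all controllable events is safe, whatever the attacker. It is nonblockingness that makes existence depend on $k$ and $T$. As usual, it asks that marking remain possible, and does not ask that marking be inevitable.

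Lowering $k$ or raising $T$ can only remove admissible runs, so it preserves resilience. In particular, $\rho$ is nondecreasing.

**Problem 1.** Given $G$ and a metered attacker $A$, characterize the $(k,T)$-resilient supervisors and compute $\rho(k)$. Decide whether $\rho$ is finite everywhere, and whether it is bounded.

**Example 2.** In Example 1, take the all-out attacker with the standard metering. Enable $\ell$ exactly when the last $k+1$ readings are $\alpha$, and $r$ exactly when they are $\beta$. Deceiving this supervisor takes $k+1$ insertions with no tick between them. Hence $\rho(k)=1$ for all $k$.

No single supervisor works for all $k$. A nonblocking supervisor enables $\ell$ after some string $\alpha^j$, and $j$ insertions reproduce that string at $R$.

## III. Parametric Meta-Supervisor Problem

We first define an arena that mentions neither $k$ nor $T$. Player 2, the environment, chooses the states that it claims to afford. Player 1, the supervisor, concedes the states at which the attacker may have recovered. The parameters then enter as rules for these two choices.

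### A. Definition

A *plan* for $\gamma$ is a partial function $g$ on the noncritical states of $Y$. For each $y\in\operatorname{dom}g$, one of the following holds:

- $g(y)=\mathsf{done}$, and $m_\gamma(y,y')=0$ for some marked $y'$;
- $g(y)=(e,y')$, and $m_{\gamma,e}(y,y')=0$.

**Definition 3.** The arena $\mathcal U$ has the positions $(U,O)$ with $O\subseteq U\subseteq Y$. The initial position is $(\{y_{\rm in}\},\emptyset)$. A round from $(U,O)$ has two steps.

1. Player 1 chooses a *conceded set* $F\subseteq U$, a decision $\gamma$, and a plan $g$ for $\gamma$.
2. Player 2 does one of the following.
   - It *challenges* with $y\in U$ and $x\in Y\setminus\operatorname{dom}g$ such that $m_\gamma(y,x)<\infty$. This ends the play.
   - It chooses a reading $e\in\Sigma_o$, a possibly empty set $U'\subseteq Y$, and a map $\lambda:U'\to U$ with $m_{\gamma,e}(\lambda(y'),y')<\infty$ for all $y'\in U'$.

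In the second case the next position is $(U',O')$, where

$$
O'=\begin{cases}U'&\text{if }O=\emptyset,\\ \{y'\in U'\mid g(y)=(e,y')\text{ for some }y\in O\}&\text{otherwise.}\end{cases}
\tag{2}
$$

A position with $O=\emptyset$ is a *breakpoint*.

The set $U$ is a state estimate, and $O$ holds the states whose plans have still to be completed. In a play, we write $(U_i,O_i)$ for the positions, $(F_i,\gamma_i,g_i)$ and $(e_{i+1},\lambda_{i+1})$ for the moves, and $m_{i+1}$ for $m_{\gamma_i,e_{i+1}}$.

Every play assigns *charges* $v_i$ and $\hat v_i$ to the states of $U_i$. Put $v_0(y_{\rm in})=0$. Let $\hat v_i$ equal $0$ on $F_i$ and $v_i$ elsewhere, and put

$$
v_{i+1}(y)=\hat v_i(\lambda_{i+1}(y))+m_{i+1}(\lambda_{i+1}(y),y).
\tag{3}
$$

A play is *$k$-affordable* if all its charges are at most $k$ and its challenge $(y,x)$, if there is one at some time $i$, satisfies $\hat v_i(y)+m_{\gamma_i}(y,x)\le k$.

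A *thread* is a sequence of states $y_l\in U_l$ indexed by a finite or infinite interval of times. It is *open* if $y_l\notin F_l$ throughout. We use two kinds.

- A *spending thread* has $y_l=\lambda_{l+1}(y_{l+1})$ at each step. Its weight is $\sum m_{l+1}(y_l,y_{l+1})$.
- A *resting thread* has $m_{l+1}(y_l,y_{l+1})=0$ at each step. Its weight is $\sum b(y_l)$, taken over all its states.

All our objectives are combinations of three properties of a play.

- $\mathsf{Good}$: the play is unchallenged and has infinitely many breakpoints.
- $\mathsf{Over}$: the play has an open spending thread of infinite weight.
- $\mathsf{Stall}$: the play has an open resting thread of infinite weight.

A challenged play has none of these properties.

**Definition 4.** The *budget rule* $B_k$ restricts player 2. It challenges exactly when some challenge satisfies $\hat v_i(y)+m_{\gamma_i}(y,x)\le k$, and then it makes such a challenge. Otherwise it chooses any reading and takes

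$$
U_{i+1}=\Big\{y'\ \Big|\ \min_{y\in U_i}\big(\hat v_i(y)+m_{i+1}(y,y')\big)\le k\Big\},
$$

with $\lambda_{i+1}(y')$ the first minimizer in a fixed order on $Y$.

The *timer rule* $C_T$ restricts player 1. Let $w_i(y)$ be the largest weight of a resting thread ending in $y$ at time $i$, capped at $T$. The rule requires $F_i=\{y\in U_i\mid w_i(y)=T\}$.

Both rules need only finite memory. The first stores $v_i$. The second stores $w_i$, since $w_0(y_{\rm in})=0$ and, with $\max\emptyset=0$,

$$
w_{i+1}(y')=\min\big\{T,\ b(y')+\max\{w_i(y)\mid y\in U_i,\ m_{i+1}(y,y')=0\}\big\}.
$$

When a rule is *imposed* on the arena, its memory is added to the positions.

### B. Properties

Two facts follow from the definitions.

**(P1)** A play obeying $B_k$ is $k$-affordable and does not satisfy $\mathsf{Over}$. Indeed, by (3), the charge along an open spending thread increases by the weight of each step, and it never exceeds $k$.

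**(P2)** In a play obeying $C_T$, every open resting thread has weight less than $T$, so $\mathsf{Stall}$ fails. Indeed, the state at which the weight reaches $T$ is conceded.

The next two propositions relate strategies to supervisors. In each, only one player has to obey a rule. This freedom is what later allows the parameters to vary.

**Proposition 1.** *Let $\sigma$ be a strategy of player 1. Suppose that every play following $\sigma$ and obeying $B_k$ is $\mathsf{Good}$, and that all open resting threads of these plays have weight less than $T$. Let $S(t)$ be the decision of $\sigma$ after the readings $t$ in such a play. Then $S$ is $(k,T)$-resilient.*

**Proposition 2.** *Let $S$ be $(k,T)$-resilient. There are plans $g_t$, for $t\in\Sigma_o^*$, with the following property. If player 1 obeys $C_T$ and chooses $(S(t),g_t)$ after the readings $t$, then every $k$-affordable play is $\mathsf{Good}$.*

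### C. Solution for fixed parameters

**Definition 5.** The arena $\mathcal A_{k,T}$ is $\mathcal U$ with both rules imposed. Its positions are tuples $(U,O,v,w)$. Player 1 chooses only $(\gamma,g)$, and player 2 chooses only the reading.

Solve the Büchi game on $\mathcal A_{k,T}$ in which player 1 has the objective $\mathsf{Good}$. The arena $\mathcal A^{\sup}_{k,T}$ keeps the winning positions, together with the unchallenged moves $(\gamma,g)$ whose successors are all winning. It is empty if the initial position is losing.

A supervisor $S$ is *embedded* in $\mathcal A^{\sup}_{k,T}$ if there are plans $g_t$ such that, along every infinite sequence of readings, the moves $(S(t),g_t)$ belong to $\mathcal A^{\sup}_{k,T}$ and lead through infinitely many breakpoints.

**Theorem 1.** *Let $G$ be a finite plant and $A$ a metered attacker. A supervisor is $(k,T)$-resilient if and only if it is embedded in $\mathcal A^{\sup}_{k,T}$. This arena has at most $(2(k+1)(T+1)+1)^N$ positions and is computable in time*

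$$
((k+1)(T+1))^{O(N)}\,2^{O(N^2+|\Sigma|)}.
$$

Büchi games have positional winning strategies, which gives the following.

**Corollary 1.** *The pair $(k,T)$ is tolerable if and only if $\mathcal A^{\sup}_{k,T}$ is nonempty. In that case some $(k,T)$-resilient supervisor has at most $(2(k+1)(T+1)+1)^N$ states.*

*Remark 1.* Suppose $X_m=X_G$. We may then always use the plan that assigns $\mathsf{done}$ to every noncritical state. It has the largest possible domain and produces a breakpoint at least every second round. Plans and the component $O$ can thus be erased, and embedding means only that the decisions of $S$ are present in the arena.

If, in addition, all transitions are neutral, then $v$, $w$ and $b$ vanish. We recover the characterization of [1] with at most $2^{|X_G||X_A|}$ positions. This special case can also be obtained from the ideas of [2] and [8].

### D. Solution for all parameters

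Let $M=2^{O(N\log N)}$ be the explicit number defined in (4) in Appendix A. Put

$$
K=N^2M+N,\qquad K'=K(K+1)^N.
$$

**Theorem 2.** *For every finite plant and metered attacker, the following hold.*

*(a) Fix $k$. If $(k,T)$ is tolerable for some $T$, then $(k,\,K(k+1)^N)$ is tolerable.*

*(b) Fix $T$. If $(K(T+1)^N,\,T)$ is tolerable, then $(k,T)$ is tolerable for every $k$.*

*(c) If $\rho(K)<\infty$, then $\rho(k)<\infty$ for every $k$.*

*(d) If $\rho$ is bounded, then $\rho(k)\le K$ for every $k$.*

The proof of (c) uses the objective $\mathsf{Over}\vee(\mathsf{Good}\wedge\neg\mathsf{Stall})$ on $\mathcal U$. The proof of (d) uses $\neg\mathsf{Stall}\wedge(\mathsf{Good}\vee\mathsf{Over})$. These objectives differ only on plays that satisfy both $\mathsf{Over}$ and $\mathsf{Stall}$. Such a play is lost by the player whose parameter is quantified first.

**Corollary 2.** *Exactly one of the following cases occurs.*

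| Case | Test | Behavior of $\rho$ |
|---|---|---|
| I | $(K,K')$ is not tolerable | $\rho(k)=\infty$ for all $k\ge K$ |
| II | $(K',K)$ is tolerable | $\rho(k)\le K$ for all $k$ |
| III | neither of the above | $(k/K)^{1/N}-1<\rho(k)\le K(k+1)^N$ for all $k$ |

*The case can be determined in time $2^{O(N^3\log N+|\Sigma|)}$. Deciding whether $\rho$ is finite everywhere is EXPTIME-complete, and so is deciding whether $\rho$ is bounded. The following are computable in exponential time: $\rho(k)$ for $k$ given in binary, the least $k$ with $\rho(k)=\infty$ in case I, and $\max_k\rho(k)$ in case II.*

**Example 3.** Example 2 is in case II, and Section V gives plants in case III. For case I, modify Example 2 so that the reading occurs only once, before $\ell$ and $r$ become feasible. If $\alpha$ is deleted, nonblockingness forces $\ell\in S(\epsilon)$. Deleting $\beta$ then causes damage. Hence $\rho(1)=\infty$.

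## IV. Selecting Supervisors for All Burst Sizes

Example 2 shows that the supervisor may have to depend on $k$. This dependence can be confined to the range of $N$ counters.

**Algorithm 1** (on-line supervisor). The input is $k$ and a finite-state strategy $\sigma$ of player 1 in $\mathcal U$. Start at the initial position with $v(y_{\rm in})=0$, and repeat:

1. Obtain $(F,\gamma,g)$ from $\sigma$, set the charges on $F$ to zero, and issue $\gamma$.
2. Wait for a reading $e$.
3. Compute $U'$, $\lambda$ and the new charges by $B_k$, and pass this move to $\sigma$.

**Corollary 3.** *In cases II and III there is a strategy $\sigma$ with at most $M$ states, independent of $k$, for which Algorithm 1 is $(k,K(k+1)^N)$-resilient for every $k$. In case II it can be chosen so that Algorithm 1 is $(k,K)$-resilient for every $k$. The resulting supervisors have at most $M(k+1)^N$ states.*

## V. Nested Inspection Example

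This example shows that degrees linear in $N$ are necessary. It adapts the nested counting familiar from distance automata [19].

Informally, a system has $n$ possible hazards. Probe $a_i$ makes hazard $i$, if present, raise an alarm $z$. A probe causes damage if a hazard of lower rank is present, and it may also create such a hazard. The task ends with $a_{n+1}$.

Formally, $G_n$ has the controllable, observable events $s,a_1,\dots,a_{n+1}$, which we call *letters*. The event $z$ is uncontrollable and observable, and $\Sigma_a=\{z\}$. The events $u,u'$ are uncontrollable and unobservable. The transitions are as follows, for $1\le i\le n$.

| State | Transitions |
|---|---|
| $\iota$ (initial) | $u$ to $o$; $u'$ to $h_n$ |
| $o$ | $s,a_1,\dots,a_n$ to $o$; $a_{n+1}$ to $\mathit{goal}$ |
| $h_0$ | $s$ to $h_n$; $a_j$ to $h_{j-1}$ for $j\le n$ |
| $h_i$ | $u$ to $x_i$; $u'$ to $h_{i-1}$ |
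| $x_i$ | $a_j$ to $x_i$ for $j<i$; $a_i$ to $x_i'$; $a_j$ to $\mathit{bad}$ for $j>i$ |
| $x_i'$ | $z$ to $x_i$ |

Only $\mathit{bad}$ is critical. All states except $\iota$, $o$ and $\mathit{bad}$ are marked. We use the all-out attacker with the standard metering, so $N=6n+10$.

**Theorem 3.** *For the plant $G_n$ with $n\ge1$, and for every $k\ge1$,*

$$
\rho(k)=(k+2)^{n-1}+1.
$$

*Moreover, for any $T$, every $(k,T)$-resilient supervisor needs at least $(k+2)^n$ states.*

Thus the degree in $k$ in Corollary 1, Theorem 2(a) and Corollary 3 is optimal up to a constant factor.

## VI. Conclusion

The arena characterization of robust supervisors extends to nonblocking control against bursts of attacks, at a cost polynomial in the burst size and the recovery time for fixed models. Two arenas of exponential size determine whether the required recovery time is eventually infinite, bounded, or of polynomial growth.

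The results concern one budget that is restored in full. We have not treated several independent budgets or gradual recovery, and we do not claim that $K$ is optimal. We also leave open the computation of the exact growth rate of $\rho$ in case III.

## Appendix A. Finite-State Strategies

We use two published results.

- A nondeterministic Büchi automaton with $\nu\ge2$ states has an equivalent deterministic parity automaton with at most $\nu^{2\nu+2}$ states and $2\nu$ priorities [20].
- Consider a finite turn-based game with $r$ vertex colors, whose winner depends only on the set of colors seen infinitely often. One of the players has a winning strategy with at most $(r+1)!$ memory states, given by the latest appearance record [21].

Put

$$
\nu=2N+1,\qquad \mu=\nu^{4\nu+4}(4\nu+4)!,\qquad M=3^N\mu.
\tag{4}
$$

We count the states of a strategy at the starts of rounds, and a state includes the current position.

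**Lemma 1.** *Consider $\mathcal U$, possibly with one rule imposed, and an objective that is a Boolean combination of $\mathsf{Good}$, $\mathsf{Over}$ and $\mathsf{Stall}$. One of the players has a finite-state winning strategy. It has at most $M$ states if no rule is imposed, $M(k+1)^N$ states under $B_k$, and $M(T+1)^N$ states under $C_T$.*

*Proof.* Read an unchallenged play as a word in which each letter records a position and the round played from it. Each of $\mathsf{Over}$ and $\mathsf{Stall}$ is recognized by a nondeterministic Büchi automaton with states $\{\mathit{wait}\}\cup(Y\times\{0,1\})$. The automaton waits and then guesses a thread, checking openness and the step condition from the current letter. Its bit is $1$, and its state is accepting, when the weight has just increased.

Determinize both automata and take their product with the arena. Subdivide each round so that it shows the two priorities, from disjoint sets of colors, and a special color at breakpoints. Send challenges to a sink with its own color, and give all remaining vertices a blank color.

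There are at most $4\nu+3$ colors, and those seen infinitely often determine all three properties. So the winner needs at most $\mu$ states per position. The three arenas have at most $3^N$, $3^N(k+1)^N$ and $3^N(T+1)^N$ positions, respectively. ∎

**Lemma 2.** *Let $\sigma$ be a strategy of either player with $P$ states, in $\mathcal U$ with or without a rule imposed.*

*(i) If no play following $\sigma$ satisfies $\mathsf{Stall}$, then all open resting threads in these plays have weight at most $NP$.*

*(ii) If no play following $\sigma$ satisfies $\mathsf{Over}$, then all these plays are $(N^2P+N)$-affordable.*

*Proof.* (i) Suppose an open resting thread has $b(y_l)=1$ at more than $NP$ times. At two of these times, $l<l'$, both the state of $\sigma$ and the state of the thread agree. Repeat the rounds from $l$ to $l'$ forever. The resulting play follows $\sigma$ and has an open resting thread of infinite weight, a contradiction.

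(ii) Let $y_i\in U_i$, and trace it back by $y_l=\lambda_{l+1}(y_{l+1})$. Let $j$ be the last time before $i$ with $y_j\in F_j$, or $0$ if there is none. By (3),

$$
v_i(y_i)=\sum_{l=j+1}^{i}m_l(y_{l-1},y_l).
$$

Suppose more than $NP$ terms are positive. At the indices $l<l'$ of two of them, both the state of $\sigma$ and the state of the thread agree. None of $y_l,\dots,y_{l'-1}$ is conceded, and the step into $y_{l'}$ has positive weight. Repeating these rounds forever gives a play that follows $\sigma$ and satisfies $\mathsf{Over}$, a contradiction.

Each term is at most $N$, so all charges are at most $N^2P$. A challenge adds at most $N$. ∎

## Appendix B. Proofs

### Proposition 1

None of the plays under consideration is challenged. Every infinite sequence of readings therefore determines exactly one of them, and $S$ is well defined.

*Estimates.* Consider a complete admissible run $\pi_1\cdots\pi_i$ of $S$. Let $y_l$ be its state and $(c_l,\tau_l)$ its counter and timer after $\pi_l$. We show by induction on $l$ that, in the play with the same readings,

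$$
y_l\in U_l\quad\text{and}\quad\hat v_l(y_l)\le c_l.
\tag{5}
$$

This holds for $l=0$. Let $\pi_{l+1}$ have $p$ paid edges. Then

$$
\hat v_l(y_l)+m_{l+1}(y_l,y_{l+1})\le c_l+p\le k.
$$

By $B_k$, we have $y_{l+1}\in U_{l+1}$ and $v_{l+1}(y_{l+1})\le c_l+p$. By (1), this proves (5) unless $\tau_{l+1}=T$.

Suppose $\tau_{l+1}=T$. Let $j\le l+1$ be the last index for which $\pi_j$ has a paid edge, or $0$ if there is none. Then $y_j,\dots,y_{l+1}$ is a resting thread, and by (1) its weight is at least $T$. By hypothesis it is not open, so $\hat v$ is zero at one of its states. All later steps of the thread cost zero, and $B_k$ takes minima. Thus $\hat v_{l+1}(y_{l+1})=0$, which proves (5).

*Robustness.* Any admissible run consists of a complete run, ending in some $y_i$, followed by a silent path to some state $x$. By (5), $\hat v_i(y_i)+m_{\gamma_i}(y_i,x)\le k$. Since $B_k$ does not challenge, $x\in\operatorname{dom}g_i$. In particular, $x$ is not critical.

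*Nonblockingness.* Start with $z_i=x$. If $g_l(z_l)=\mathsf{done}$, an unpaid silent path reaches a marked state, and we stop. Otherwise $g_l(z_l)=(e_{l+1},z_{l+1})$, and we append the corresponding unpaid path. The new run is complete and admissible. By the previous two steps, $z_{l+1}\in U_{l+1}\cap\operatorname{dom}g_{l+1}$, so the process can continue.

If it never stops, its readings determine a $\mathsf{Good}$ play. This play has a breakpoint at some time $j\ge i$. By (2), $z_{j+1}\in O_{j+1}$, and inductively $z_l\in O_l$ for all $l>j$. So there is no later breakpoint, a contradiction. ∎

### Proposition 2

*Plans.* Let $V_t$ be the set of end states of admissible runs of $S$ with readings $t$. It contains no critical state. Let $d_t(y)$ be the least number of readings delivered on an unpaid path from $y$ to a marked state, when $S$ continues from the history $t$. Nonblockingness makes $d_t$ finite on $V_t$.

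Define $g_t$ with domain $V_t$ as follows. If $d_t(y)=0$, put $g_t(y)=\mathsf{done}$. Otherwise an optimal path starts with an unpaid $(S(t),e)$-path to a state $y'$ with $d_{te}(y')=d_t(y)-1$. Put $g_t(y)=(e,y')$.

Fix a $k$-affordable play as in the statement, and write $t_i=e_1\cdots e_i$.

*Estimates.* We show by induction on $i$ that every $y\in U_i$ ends a complete admissible run with readings $t_i$ and counter at most $\hat v_i(y)$. The empty run settles $i=0$.

Let $y\in U_{i+1}$. Append a cheapest $(\gamma_i,e_{i+1})$-path ending in $y$ to the run for $\lambda_{i+1}(y)$. By (3) and affordability, the result is admissible and has counter at most $v_{i+1}(y)$. This suffices if $y\notin F_{i+1}$.

If $y\in F_{i+1}$, then $C_T$ provides a resting thread $y_j,\dots,y_{i+1}=y$ of weight at least $T$. Some complete admissible run with readings $t_j$ ends in $y_j$. This follows from the induction hypothesis if $j\le i$, and from the previous paragraph if $j=i+1$. The timer of this run is at least $b(y_j)$. Extend the run by unpaid paths along the thread. It stays admissible, and by (1) it ends with timer $T$ and counter $0$. This completes the induction.

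*No challenge.* Suppose the play ends with a challenge $(y,x)$ at time $i$. By affordability, the run just constructed for $y$ extends admissibly to $x$ by a silent path. Then $x\in V_{t_i}=\operatorname{dom}g_{t_i}$, contrary to the definition of a challenge.

*Breakpoints.* Suppose $O_i\ne\emptyset$ for all $i\ge j$. By (2), for each such $i$ and each $y'\in O_{i+1}$ there is $y\in O_i\cap V_{t_i}$ with $d_{t_{i+1}}(y')=d_{t_i}(y)-1$. So the numbers $\max_{y\in O_i}d_{t_i}(y)$, for $i>j$, are finite and strictly decreasing. This is impossible, and the play is $\mathsf{Good}$. ∎

### Theorem 1

Let $S$ be resilient. By (P1), the strategy of Proposition 2 wins the Büchi game on $\mathcal A_{k,T}$. Every position it reaches is winning, because the rest of the strategy wins from there. Hence all its moves are kept in $\mathcal A^{\sup}_{k,T}$, and $S$ is embedded.

Conversely, an embedding gives a strategy that obeys $C_T$ and whose plays under $B_k$ are all $\mathsf{Good}$. By (P2) and Proposition 1, $S$ is resilient.

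In a position, each state of $Y$ either lies outside $U$ or carries a bit for $O$, a charge and a timer value. This gives the bound on the number of positions. Each position has at most $2^{|\Sigma_c|}(N|\Sigma_o|+2)^N$ moves, and each move has at most $|\Sigma_o|$ successors. The costs $m_\gamma$ and $m_{\gamma,e}$ are shortest-path distances, and Büchi games are solvable in quadratic time. The time bound follows. ∎

### Theorem 2 and Corollary 3

All objectives below are those of player 1.

(a) Impose $B_k$ and take the objective $\mathsf{Good}\wedge\neg\mathsf{Stall}$. If $(k,T)$ is tolerable, the strategy of Proposition 2 wins, by (P1) and (P2). Lemma 1 then gives player 1 a winning strategy with at most $M(k+1)^N$ states. By Lemma 2(i), its open resting threads have weight at most

$$
NM(k+1)^N<K(k+1)^N.
$$

Proposition 1 yields a $(k,K(k+1)^N)$-resilient supervisor.

(b) Impose $C_T$ and take the objective $\mathsf{Good}\vee\mathsf{Over}$. Put $k_0=K(T+1)^N$, and assume that $(k_0,T)$ is tolerable.

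Suppose player 2 wins, and take a winning strategy with at most $M(T+1)^N$ states. None of its plays satisfies $\mathsf{Over}$, so by Lemma 2(ii) they are all $k_0$-affordable. The strategy of Proposition 2 for $(k_0,T)$ obeys $C_T$ and produces a $\mathsf{Good}$ play against it. This is a contradiction.

By Lemma 1, player 1 therefore has a winning strategy $\sigma_T$. For any $k$, its plays under $B_k$ are $\mathsf{Good}$, by (P1). By (P2) and Proposition 1, $(k,T)$ is tolerable.

(c) Impose no rule and take the objective $\mathsf{Over}\vee(\mathsf{Good}\wedge\neg\mathsf{Stall})$. Assume that $(K,T)$ is tolerable for some $T$.

Suppose player 2 wins, and take a winning strategy with at most $M$ states. None of its plays satisfies $\mathsf{Over}$, so by Lemma 2(ii) they are all $K$-affordable. Against it, the strategy of Proposition 2 for $(K,T)$ produces a $\mathsf{Good}$ play, in which $\mathsf{Stall}$ fails by (P2). This is a contradiction.

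So player 1 has a winning strategy $\sigma$ with at most $M$ states. Now fix $k$ and impose $B_k$. Then $\sigma$ becomes a strategy with at most $M(k+1)^N$ states, whose plays satisfy $\mathsf{Good}\wedge\neg\mathsf{Stall}$ by (P1). As in (a), Lemma 2(i) and Proposition 1 give a $(k,K(k+1)^N)$-resilient supervisor.

(d) Impose no rule and take the objective $\neg\mathsf{Stall}\wedge(\mathsf{Good}\vee\mathsf{Over})$. Let $T$ be a bound on $\rho$. The hypothesis of (b) holds for this $T$. The strategy $\sigma_T$ found there wins the present game, by (P2).

Lemma 1 now gives player 1 a winning strategy $\sigma$ with at most $M$ states. By Lemma 2(i), its open resting threads have weight at most $NM<K$. For every $k$, its plays under $B_k$ are $\mathsf{Good}$, by (P1). Proposition 1 gives a $(k,K)$-resilient supervisor.

In (c) and (d), $\sigma$ does not depend on $k$, and the supervisor is the one computed by Algorithm 1. Its state consists of the state of $\sigma$ and the charges. Together with the case distinction proved next, this establishes Corollary 3. ∎

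### Corollary 2

*The cases.* By (a), $(K,K')$ is tolerable if and only if $\rho(K)<\infty$. By (c), this holds if and only if $\rho$ is finite everywhere. By (b), $(K',K)$ is tolerable if and only if $\rho\le K$ everywhere. By (d), this holds if and only if $\rho$ is bounded. So cases I and II are exclusive and behave as stated.

In case III, $\rho$ is finite and unbounded, and the upper bound is (a). For $T=\rho(k)$, part (b) shows that $(K(T+1)^N,T)$ is not tolerable. Hence $k<K(\rho(k)+1)^N$, which is the lower bound.

*Upper bounds on complexity.* Since $K'=2^{O(N^2\log N)}$, Theorem 1 performs both tests in the stated time. Binary search over $T\le K(k+1)^N$ computes $\rho(k)$ in time exponential in the input length. In case I, binary search over $k\le K$ finds the first infinite value. In case II, put $T=\rho(K')\le K$. Then $K(T+1)^N\le K'$, so (b) gives $\max_k\rho(k)=\rho(K')$.

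*Hardness.* This already holds without attacks. A safety game with imperfect information has finitely many locations $l$ and actions $a$, a nonempty set of successors for each pair $(l,a)$, an observation for each location, an initial location, and a set of bad locations. Deciding whether an observation-based strategy avoids the bad locations is EXPTIME-complete [22], [23].

Given such a game, build a plant as follows.

- From $l$, the controllable, observable event $a$ leads to $(l,a)$.
- For each successor $l'$, a separate unobservable, uncontrollable event leads from $(l,a)$ to a state $\bar l'$.
- From $\bar l'$, the observation of $l'$, as an uncontrollable, observable event, leads to $l'$.
- An uncontrollable, observable event $\mathit{stop}$ leads from each $(l,a)$ to the only marked state.

The bad locations are critical. Take $\Sigma_a=\emptyset$ and the one-state attacker with neutral transitions, so that tolerability does not depend on $(k,T)$.

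A winning strategy gives a resilient supervisor, which enables just the chosen action. Conversely, a resilient supervisor must enable some action whenever the plant can be at a location. Choosing the first enabled action gives a winning strategy. So both questions about $\rho$ are EXPTIME-hard. ∎

### Theorem 3

For a word over $\{a_1,\dots,a_n\}$, its *$i$-blocks* are the possibly empty factors obtained by cutting it at all letters of index greater than $i$.

*Upper bound.* Let $T>(k+2)^{n-1}$, and define

$$
W_0=\epsilon,\qquad W_i=(W_{i-1}a_i)^{k+1}W_{i-1}.
$$

Then $|W_i|=(k+2)^i-1$, and every $i$-block of $W_n$ equals $W_i$. The supervisor enables the letters of $sW_na_{n+1}$ one at a time, and starts again whenever it receives $z$.

Suppose an admissible run enters $\mathit{bad}$ from $x_i$. The letters after the last received $z$, or all letters if no $z$ was received, form a prefix of $sW_na_{n+1}$. The initial $s$ of this prefix was executed at $h_0$. The run later passed from $h_i$ to $x_i$, at a moment when the latest letter was $s$ or had index greater than $i$. It then stayed in $\{x_i,x_i'\}$ until the next letter of index greater than $i$. So it read a whole $i$-block $W_i$ there.

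Each of the $k+1$ letters $a_i$ in this block forces an occurrence of $z$, which must have been deleted. Successive deletions are separated by $(k+2)^{i-1}<T$ ticks. The counter is therefore not cleared between them, contrary to admissibility. Hence the supervisor is robust.

The only reachable unmarked states are $\iota$ and $o$. From $\iota$ the plant can move to $o$, and from $o$ the remaining letters lead to $\mathit{goal}$ without edits. So the supervisor is resilient.

*Lower bounds.* Let $S$ be $(k,T)$-resilient. Call a word $t$ over $\{s,a_1,\dots,a_n\}$ *successful* if $S$ enables the letters of $ta_{n+1}$ in turn when no $z$ is received. Nonblockingness at $o$ shows that a successful word exists. Let $t$ be any successful word. Let $t'$ be its part after the last $s$, or all of $t$ if it contains no $s$.

By returning to $h_0$ before each letter, the plant can follow $t$ without edits. At the start of any $i$-block of $t'$, it can instead move to $x_i$. It can then follow the block with one deletion for each $a_i$, and the next letter takes it to $\mathit{bad}$.

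Robustness thus forces every $i$-block of $t'$ to contain at least $k+1$ letters $a_i$, and hence at least $k+2$ blocks of level $i-1$. By induction, every $i$-block has length at least $(k+2)^i-1$.

Now consider the run that moves to $x_n$ at the start of $t'$. Its successive deletions are separated by at least $(k+2)^{n-1}$ ticks. If $T\le(k+2)^{n-1}$, its counter never exceeds $1\le k$, so it is admissible and reaches $\mathit{bad}$. Therefore $T>(k+2)^{n-1}$.

Finally, suppose $S$ is finite-state, and take a shortest successful word $t$. Its prefixes lead to distinct states of $S$, since otherwise a factor could be removed. As $|t|\ge(k+2)^n-1$, the supervisor has at least $(k+2)^n$ states. ∎
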